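# ONE RATIO BOUNDS BOTH ENDS: A SHORT PROOF OF THE SCORE JACOBIAN'S CURVATURE GAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a signal on a $d$-dimensional manifold of reach $\rho$ is observed in Gaussian noise of variance $\sigma^2$, all but $d$ eigenvalues of the score Jacobian lie within $\mathcal O(1/\rho^2)$ of $-1/\sigma^2$. The other $d$ exceed $-1/\sigma^2$ by at least a constant multiple of $1/\sigma^2$. This curvature gap is the main theorem of *Where the Noise Hides* (Anonymous, 2026). Its proof transports the posterior to a chart and separately controls the mass outside the chart. We give a one-page proof that needs neither step. Federer's inequality places the likelihood between two Gaussians on the entire manifold. One integral is then bounded from above and one from below, and their ratio controls both ends of the spectrum. The argument recovers the full theorem with explicit constants. It also bounds the sum of the trailing posterior variances, holds at every noise level, and applies at any distance less than the reach.

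## 1 INTRODUCTION

A blind denoiser has to infer the noise level from the observations themselves. Consider the model

$$\mathbf y=\mathbf x+\mathbf n,\qquad \mathbf n\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_D),\tag{1}$$

and let $p$ be the density of $\mathbf y$. Anonymous (2026), hereafter *the source paper*, reads $\sigma^2$ from a cluster of eigenvalues of $\nabla^2\log p(\mathbf y)$. The theorem that locates this cluster is its Proposition 1, stated in full as its Proposition 7. The theorem is non-asymptotic, its constants do not involve $D$, and the signal density need only be bounded above and below.

The length of the original proof comes largely from one choice. It estimates the likelihood in terms of a tangent coordinate, which describes the manifold only locally. Every posterior expectation therefore splits into a chart integral, which carries a volume factor, and a remainder, which must be absorbed into the right power of $\sigma$.

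We work instead with the Euclidean distance to the nearest point of the manifold. The reach controls the likelihood in terms of this distance everywhere, so no remainder arises. The paper contributes the following:

1. **A short proof of the curvature gap.** One comparison lemma, with one constant $K$, gives both eigenvalue bounds. The proof has no change of variables on the manifold, no volume determinant and no splitting of posterior integrals. It uses no lemma of the source paper.
2. **A stronger statement from the same argument.** The upper bound applies to the sum of the $D-d$ trailing eigenvalues of the posterior covariance. The restrictions on the noise and the observation are relaxed, and the diameter disappears from the constants. The upper constant grows as the squared logarithm of the density ratio, where the original grows linearly. This order is optimal.

## 2 BACKGROUND

### 2.1 Related Work

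**The Jacobian spectrum near a manifold.** Chen et al. (2026, Theorem 3.5) expand the score Jacobian at small noise for the uniform distribution on a $C^6$ manifold. Kharitenko et al. (2025, Theorem 1) use Laplace's method to compare the posterior covariance with the derivative of the nearest-point map, for a $C^3$ manifold and density. Qiao & Yao (2026, eq. (3.7)) obtain tangential and normal covariance blocks of orders $\sigma^2$ and $\sigma^4$ as $\sigma\to0$. They assume a $C^2$ manifold, a continuous density, and an observation within $\mathcal O(\sigma)$ of the manifold. These results identify leading terms, which we do not, but they require more regularity and sufficiently small noise. To our knowledge, the source paper has the only earlier proof under the present hypotheses.

**Origins of the ingredients.** The reach inequality and the quadratic growth of distance that it implies are due to Federer (1959, Theorems 4.8 and 4.18). Zhou et al. (2026) average the same inequality against a posterior, under a localization condition on that posterior. Maggioni et al. (2016) derive eigenvalue bounds for local covariances from volume estimates. Bounding a posterior normalizer by the prior mass of a small ball is standard in posterior contraction (Ghosal et al., 2000).

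Three ideas are retained from the source paper: a fourth moment controls the normal variance, a small tangent ball supplies the tangential variance, and a variational principle turns variances into eigenvalues. Our contribution is the global comparison that delivers both variance estimates at once.

### 2.2 Score Jacobian and Posterior Covariance

Let $\mu$ be the law of $\mathbf x$. Up to an additive constant,

$$\log p(\mathbf y)=-\frac{\|\mathbf y\|^2}{2\sigma^2}+\log\int w\,\mathrm d\mu,\qquad w(\mathbf x):=\exp\frac{2\mathbf y^\top\mathbf x-\|\mathbf x\|^2}{2\sigma^2}.\tag{2}$$

The posterior is $w\,\mathrm d\mu/Z$, where $Z:=\int w\,\mathrm d\mu$. Differentiating (2) twice gives the Miyasawa identity

$$\mathbf H_{\mathbf y}:=\nabla^2\log p(\mathbf y)=-\sigma^{-2}\mathbf I+\sigma^{-4}\,\mathrm{Cov}[\mathbf x\mid\mathbf y].$$

If $\nu_1\ge\dots\ge\nu_D\ge0$ are the eigenvalues of the covariance, those of $\mathbf H_{\mathbf y}$ are therefore

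$$\lambda_i=-1/\sigma^2+\nu_i/\sigma^4.\tag{3}$$

## 3 THE CURVATURE GAP IN THE SCORE JACOBIAN EIGENVALUES

We adopt the model of the source paper.

- **(B1)** *Signal.* $\mathcal M\subset\mathbb R^D$ is a compact $C^2$ submanifold without boundary, of dimension $1\le d<D$ and reach $\rho>0$. The law $\mu$ has a density $q$ with respect to volume on $\mathcal M$, and $0<q_{\min}\le q\le q_{\max}<\infty$.
- **(B2)** *Noise.* The observation follows (1), with $\mathbf n$ independent of $\mathbf x$.

By the definition of reach, an observation with $\operatorname{dist}(\mathbf y,\mathcal M)<\rho$ has a unique nearest point on $\mathcal M$. **We place the origin at that point.** Write $\mathbf T$ for the tangent space there, $\mathbf P$ for the orthogonal projection onto $\mathbf T$, and $\mathbf Q:=\mathbf I-\mathbf P$. Let $B(r)$ be the open ball of radius $r$ about the origin, and $\omega_d$ the volume of the unit $d$-ball.

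The source paper's hypotheses refer to a radius $r_0$ within which $\mathcal M$ is a graph over $\mathbf T$. Of that graph we use only the following property.

- **(G)** *Graph radius.* There is an $L$-Lipschitz map $F:\mathbf T\cap B(r_0)\to\mathcal M$, with $L\ge1$, $F(\mathbf 0)=\mathbf 0$ and $\mathbf PF(\mathbf v)=\mathbf v$, whose image contains $\mathcal M\cap B(r_0)$.

By the inverse function theorem, (G) always holds for some $r_0$ and $L$. It serves to name these two parameters. For $0<\delta\le1$ put

$$A:=\max\Big\{L^d,\frac{\operatorname{vol}(\mathcal M)}{\omega_dr_0^d}\Big\},\qquad C:=\Big(\frac4\delta\Big)^{d/2}\Gamma\Big(1+\frac d2\Big),\qquad K:=e\,\frac{q_{\max}}{q_{\min}}\,A\,C\,L^d.\tag{4}$$

All three numbers are at least $1$.

**Proposition 1** (Curvature gap; proof in Appendix A)**.** *Assume (B1), (B2), (G) and $\operatorname{dist}(\mathbf y,\mathcal M)\le(1-\delta)\rho$. Define*

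$$c_4:=\frac{4(1+\log K)^2}{\delta^2},\qquad c_2:=\frac1{(d+2)L^2K}.$$

*Then for every $\sigma>0$,*

$$\sum_{i>d}\nu_i\ \le\ \varepsilon:=\frac{c_4\sigma^4}{\rho^2},\qquad\qquad \nu_d\ \ge\ c_2\min(\sigma,r_0)^2.\tag{5}$$

*This has two consequences for the score Jacobian.*

*(i) The $D-d$ trailing eigenvalues lie in $[-1/\sigma^2,\,-1/\sigma^2+c_4/\rho^2]$. If $\sigma\le r_0$, the $d$ leading ones are at least $-1/\sigma^2+c_2/\sigma^2$, and these two ranges are disjoint exactly when $\sigma^2<(c_2/c_4)\rho^2$.*

*(ii) If $\varepsilon<\sigma^2$, then*

$$\sigma^2\ \le\ -\frac1{\lambda_{\min}(\mathbf H_{\mathbf y})}\ \le\ \frac{\sigma^2}{1-c_4(\sigma/\rho)^2}.\tag{6}$$

*If instead $\mu$ is any law on a $d$-dimensional linear subspace, then $\nu_i=0$ and $\lambda_i=-1/\sigma^2$ for all $i>d$ and all $\mathbf y$.*

**Recovering the original statement.** The source paper's chart is $F(\mathbf v)=\mathbf v+\psi(\mathbf v)$, where $\psi$ takes normal values, $r_0\le\rho/2$, and $\|D\psi(\mathbf v)\|\le c_\psi\|\mathbf v\|/\rho$ for an absolute constant $c_\psi$. It satisfies (G) with $L=1+c_\psi/2$.

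That paper also imposes $\sigma\le r_0$ and $\operatorname{dist}(\mathbf y,\mathcal M)\le r_0/4$, its conditions (B3) and (T). The first gives $\min(\sigma,r_0)=\sigma$, and the second allows $\delta=7/8$. Our constants then depend only on

$$d,\qquad q_{\max}/q_{\min},\qquad \operatorname{vol}(\mathcal M)/\rho^d,\qquad r_0/\rho,\qquad c_\psi.$$

This is the original list without $\operatorname{diam}(\mathcal M)/\rho$. Propositions 1 and 7 of the source paper thus follow in full. Table 1 compares the two proofs.

Table 1: Steps of the original proof and their replacements. Each column uses its own paper's numbering.

| Step | Source paper | This paper |
|---|---|---|
| Likelihood | Bounded on the chart, (23)–(26) | Bounded on all of $\mathcal M$, (9) |
| Volume | Area formula and Gram determinant, (27)–(29), (34)–(36) | $F$ and $\mathbf P$ are Lipschitz |
| Mass outside the chart | Split off in (32)–(33), bounded in (40), absorbed in (45), (48), (53) | No separate term |
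| Normalizer and moments | Estimated separately, (38), (39), (41), (47) | Read from the pair (10), (11) |

**Remark 2.** With the geometry fixed, $c_4$ is of order $\log^2(q_{\max}/q_{\min})$ as the density ratio grows. Appendix A.3 shows on a circle that no smaller order is possible. We make no such claim for $c_2$.

## 4 THE CLUSTER UNDER A CENTRED PERTURBATION

The source paper has a second result, its Proposition 2, on how the cluster responds to a random perturbation of the Jacobian. It is independent of the curvature gap, and its original argument is already elementary. We record its mathematical content for completeness, with no claim of novelty.

**Proposition 3** (Symmetry; proof in Appendix B)**.** *For $j=1,\dots,n$, let $\mathbf V_j$ be a fixed $D\times(D-d)$ matrix with orthonormal columns, and let $\boldsymbol\Delta_j$ be a real random matrix with the same law as $-\boldsymbol\Delta_j$. Put $\lambda_0=-1/\sigma^2$. Let $\lambda$ be the real part of an eigenvalue chosen uniformly, with algebraic multiplicity, from the blocks $\lambda_0\mathbf I+\mathbf V_j^\top\boldsymbol\Delta_j\mathbf V_j$.*

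*Then the law of $\lambda$ is symmetric about $\lambda_0$, so $\lambda_0$ is a median. It is the mean if the $\boldsymbol\Delta_j$ are integrable, as in the Gaussian case. If $\lambda$ has a continuous density with a unique maximizer, that maximizer is $\lambda_0$.*

The further step from the noise block to the leftmost mode of the full learned spectrum is described in the source paper as conceptual, and we do not address it.

## 5 CONCLUSION

The curvature gap follows from a global Gaussian bound on the likelihood and the volume growth of a Lipschitz graph. The ratio of two integrals measures both how far the posterior can spread and how much it must spread. The observation still has to lie within the reach. As the source paper notes for its own proximity condition, such a requirement is restrictive in high ambient dimension.

## AI USE STATEMENT

The proofs and text of this paper were produced by an AI system. They have not been formally verified.

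## A PROOF OF THE CURVATURE GAP

We use three classical facts.

**(F1)** *Reach* (Federer, 1959, Theorem 4.18). For any two points $\mathbf x,\mathbf z$ of a closed submanifold of reach $\rho$, the distance from $\mathbf x-\mathbf z$ to the tangent space at $\mathbf z$ is at most $\|\mathbf x-\mathbf z\|^2/(2\rho)$. At $\mathbf z=\mathbf 0$ this says

$$\|\mathbf Q\mathbf x\|\le\frac{\|\mathbf x\|^2}{2\rho}\qquad\text{for every }\mathbf x\in\mathcal M.\tag{7}$$

**(F2)** *Volume* (Evans & Gariepy, 1992, §2.4). An $L$-Lipschitz map multiplies $d$-dimensional Hausdorff measure by at most $L^d$. This measure is the volume on both $\mathcal M$ and $\mathbf T$.

**(F3)** *Eigenvalues* (Courant–Fischer and Ky Fan; Horn & Johnson, 2013, Chapter 4). A symmetric matrix $\boldsymbol\Sigma$ with eigenvalues $\nu_1\ge\dots\ge\nu_D$ satisfies

$$\nu_d\ge\min_{\mathbf u\in\mathbf T,\ \|\mathbf u\|=1}\mathbf u^\top\boldsymbol\Sigma\mathbf u,\qquad \sum_{i>d}\nu_i\le\operatorname{tr}(\mathbf Q\boldsymbol\Sigma\mathbf Q).$$

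### A.1 The posterior comparison

Set $h:=\min(\sigma,r_0)$ and $S(\mathbf x):=\delta\|\mathbf x\|^2/(4\sigma^2)$. Let $\boldsymbol\xi$ be uniform on $\mathbf T\cap B(h/L)$.

**Lemma 4** (Two-sided comparison)**.** *Under the hypotheses of Proposition 1, for every Borel function $f\ge0$ on $\mathbf T$,*

$$\mathbb E[e^{S}\mid\mathbf y]\le K,\qquad\qquad \mathbb E[f(\mathbf P\mathbf x)\mid\mathbf y]\ge\frac{\mathbb Ef(\boldsymbol\xi)}K.\tag{8}$$

*Proof.* The origin minimizes the distance to $\mathbf y$ over $\mathcal M$, so $\mathbf y\perp\mathbf T$. Since $\|\mathbf y\|\le(1-\delta)\rho$, (7) gives

$$|2\mathbf y^\top\mathbf x|=|2\mathbf y^\top\mathbf Q\mathbf x|\le(1-\delta)\|\mathbf x\|^2.$$

The weight $w$ in (2) therefore satisfies

$$e^{-\|\mathbf x\|^2/\sigma^2}\ \le\ w(\mathbf x)\ \le\ e^{-2S(\mathbf x)}\qquad\text{on all of }\mathcal M.\tag{9}$$

*The upper integral.* For $r\le r_0$, (G) gives $\mathcal M\cap B(r)\subseteq F(\mathbf T\cap B(r))$, because $\|\mathbf v\|=\|\mathbf PF(\mathbf v)\|\le\|F(\mathbf v)\|$. By (F2), $\mathcal M\cap B(r)$ then has volume at most $L^d\omega_dr^d$. For $r>r_0$ its volume is at most $\operatorname{vol}(\mathcal M)$. In both cases

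$$\mu(B(r))\le q_{\max}\,\omega_dA\min(r,r_0)^d.$$

Use (9), write $e^{-S}=\int_S^\infty e^{-t}\,\mathrm dt$, and exchange the integrals:

$$\begin{aligned}\int e^Sw\,\mathrm d\mu\ \le\ \int e^{-S}\,\mathrm d\mu&=\int_0^\infty e^{-t}\,\mu\big(B(2\sigma\sqrt{t/\delta})\big)\,\mathrm dt\\&\le q_{\max}\,\omega_dA\min(C\sigma^d,r_0^d)\ \le\ q_{\max}\,\omega_dA\,C\,h^d=:b.\end{aligned}\tag{10}$$

*The lower integral.* Let $E\subseteq\mathbf T\cap B(h/L)$ be Borel. The set $F(E)$ lies in $B(h)$, where $w\ge1/e$ by (9). The $1$-Lipschitz map $\mathbf P$ sends $F(E)$ onto $E$, so $\operatorname{vol}F(E)\ge\operatorname{vol}E$ by (F2). Hence $\int\mathbf 1_E(\mathbf P\mathbf x)\,w\,\mathrm d\mu\ge e^{-1}q_{\min}\operatorname{vol}E$. Passing from indicators to non-negative functions gives

$$\int f(\mathbf P\mathbf x)\,w\,\mathrm d\mu\ \ge\ a\,\mathbb Ef(\boldsymbol\xi),\qquad a:=e^{-1}q_{\min}\,\omega_d(h/L)^d.\tag{11}$$

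*The ratio.* Taking $f=1$ in (11) and using $e^S\ge1$ in (10) shows that $a\le Z\le b$. By (4), $b/a=K$. Dividing (10) and (11) by $Z$ proves (8). □

### A.2 Proof of Proposition 1

*The trailing eigenvalues.* The inequality $t\le e^{t/2}$ holds for all real $t$. At $t=S-\log K$ it gives $S\le\log K+(e^S/K)^{1/2}$. The last term has posterior $L^2$ norm at most $1$ by (8), so $\mathbb E[S^2\mid\mathbf y]\le(1+\log K)^2$. By (F3) and (7),

$$\sum_{i>d}\nu_i\ \le\ \mathbb E\big[\|\mathbf Q\mathbf x\|^2\mid\mathbf y\big]\ \le\ \frac{\mathbb E[\|\mathbf x\|^4\mid\mathbf y]}{4\rho^2}\ =\ \frac{4\sigma^4}{\delta^2\rho^2}\,\mathbb E[S^2\mid\mathbf y]\ \le\ \frac{c_4\sigma^4}{\rho^2}.$$

*The leading eigenvalues.* Fix a unit vector $\mathbf u\in\mathbf T$, and let $m$ be the posterior mean of $\mathbf u^\top\mathbf x=\mathbf u^\top\mathbf P\mathbf x$. The variable $\mathbf u^\top\boldsymbol\xi$ has variance $(h/L)^2/(d+2)$. Applying (8) to $f(\mathbf v)=(\mathbf u^\top\mathbf v-m)^2$ gives

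$$\operatorname{Var}[\mathbf u^\top\mathbf x\mid\mathbf y]\ \ge\ \frac{\mathbb E(\mathbf u^\top\boldsymbol\xi-m)^2}K\ \ge\ \frac{h^2}{(d+2)L^2K}=c_2h^2.$$

By (F3), $\nu_d\ge c_2h^2$. This proves (5).

*The Jacobian.* Substituting (5) and $\nu_i\ge0$ into (3) gives (i). If $\varepsilon<\sigma^2$, then $-1/\lambda_{\min}=\sigma^2/(1-\nu_D/\sigma^2)$ with $0\le\nu_D\le\varepsilon$, which gives (ii). Finally, if $\mu$ is carried by a $d$-dimensional subspace, so is the posterior. Its covariance then has rank at most $d$, and (3) gives the last claim. □

### A.3 Optimality in the density ratio

This example justifies Remark 2 and plays no part in the proof above.

Let $\mathcal M\subset\mathbb R^2$ be a circle of radius $\rho$ through $\mathbf y=\mathbf 0$. Fix $R>1$ and put $\kappa:=1/\Pr(|g|>R)$, where $g$ is standard normal. Take $q$ proportional to $1$ where $\|\mathbf x\|\le R\sigma$ and to $\kappa$ elsewhere. For small $\sigma$, the density ratio is $\kappa$.

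A point at signed arc length $s\in[-\pi\rho,\pi\rho]$ from the origin has $\|\mathbf x\|=2\rho\sin(|s|/(2\rho))\ge2|s|/\pi$. Rescale $s$ by $\sigma$ and let $\sigma\to0$. By dominated convergence, the posterior moments of $\|\mathbf x\|/\sigma$ tend to those of a variable $\zeta\ge0$ with density proportional to

$$e^{-t^2/2}\big(\mathbf 1_{t\le R}+\kappa\mathbf 1_{t>R}\big).$$

The choice of $\kappa$ gives $\Pr(\zeta>R)\ge1/2$ and $\Pr(\zeta<1)\ge\frac12\Pr(|g|<1)\ge1/3$. With $\zeta'$ an independent copy,

$$\operatorname{Var}(\zeta^2)=\tfrac12\mathbb E(\zeta^2-\zeta'^2)^2\ge(R^2-1)^2/6.$$

By reflection symmetry, the posterior covariance is diagonal in the tangent–normal frame. The normal coordinate equals $\|\mathbf x\|^2/(2\rho)$, so its variance is $\mathcal O(\sigma^4)$. Since $\nu_1\ge c_2\sigma^2$, this variance is $\nu_2$ for small $\sigma$. Thus

$$\lim_{\sigma\to0}\frac{\rho^2\nu_2}{\sigma^4}=\frac{\operatorname{Var}(\zeta^2)}4\ \ge\ \frac{(R^2-1)^2}{24}.$$

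As $R\to\infty$ we have $\log\kappa\sim R^2/2$. Any valid $c_4$ is therefore at least $(\frac16-o(1))\log^2\kappa$.

## B PROOF OF PROPOSITION 3

The argument is that of the source paper. Replacing $\boldsymbol\Delta_j$ by $-\boldsymbol\Delta_j$ preserves the law of the $j$-th block and reflects each of its eigenvalues about $\lambda_0$, with multiplicity. The real part of a uniformly chosen eigenvalue of that block is thus symmetric about $\lambda_0$, and so is the mixture over $j$.

The centre of a symmetric law is a median. It is also the mean when the law is integrable, which follows from integrability of the $\boldsymbol\Delta_j$ because $|\lambda-\lambda_0|\le\max_j\|\boldsymbol\Delta_j\|_{\mathrm{op}}$. A unique maximizer of a continuous symmetric density is fixed by the reflection, so it equals $\lambda_0$. □
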